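# On the Limits of Stability and Learning in Fisher Markets with Tullock Contests: A Sharp Budget Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Datar formulated competitive equilibrium in Fisher markets with social influence as a variational inequality, and derived uniqueness and learning results by assuming that its operator is strictly monotone. In this work, we determine how far such results extend when buyers use their goods to compete in Tullock contests. We allow any number of contests, with a common exponent $r\in(0,1]$ and continuously differentiable, concave efforts that are homogeneous of degree one. For two buyers with budget shares $B_1,B_2$, the operator is monotone in every such market if and only if $r\le 2\sqrt{B_1B_2}$. In this range, equilibrium utilities are unique, and polynomially many evaluations of the operator yield an approximate equilibrium. For every other exponent and budget profile, including all those with three or more buyers, inverse-polynomial accuracy requires exponentially many value and gradient queries in the worst case. For rational parameters, the problem is then also PPAD-complete with linear efforts. The hard markets are constant-sum, and their game at fixed prices is monotone.

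## 1 Introduction

Ever since Walras, the theory of markets has asked whether clearing prices exist and whether traders can find them. Fisher markets, in which buyers bring fixed budgets, give a favorable answer to both questions. If utilities are continuous, concave and homogeneous of degree one (CCH), a competitive equilibrium (CE) solves a convex program [9]. Without homogeneity, computing one is PPAD-hard in general [17].

A more recent line of research lets a buyer's utility depend on what the others receive. Chen and Teng [6] began the complexity study of markets with such social influence and proved PPAD-hardness results for them. Zhao et al. [20] extended the convex programming approach to socially influenced utilities that are homogeneous in the buyer's own bundle. Datar [7] removed homogeneity by describing the CE through a variational inequality (VI). The uniqueness, stability and learning results of [7] assume that the operator $F$ of this VI is strictly monotone.

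The application given in [7] is a single Tullock contest, as when service providers buy resources to compete for one group of users. There, however, a buyer's utility is an increasing function of her own effort, so the rivals cancel out of $F$. They no longer cancel when there are several groups of users who value the resources differently. This raises two questions: when does the monotonicity assumption hold, and can anything be recovered when it fails?

At fixed prices, games with several contests are well behaved. Xu et al. [18] analyze them by VI methods, and Deng et al. [8] give an approximation scheme for budget-constrained pairwise lotteries. The hardness found by He et al. [12] comes from exponents above one. Two-player concave-convex games also remain tractable under a jointly convex constraint, although Bernasconi et al. [2] prove hardness when the players face different constraints. In other models, Chen et al. [5] derive PPAD-hardness from a failure of monotonicity in exchange markets, and Hajiaghayi and Mahdavi [11] obtain sharp complexity thresholds for Cournot networks. None of these results decides the case of contests whose inputs are priced by a market.

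In this work, we answer both questions for every number of buyers, every budget profile and every exponent $r\in(0,1]$. For two buyers, the answer depends on how unequal the budgets are.

## 2 Our Contributions

Call the parameters $(N,B,r)$ *balanced* if

$$N=2\quad\text{and}\quad r\le 2\sqrt{B_1B_2}.$$

For balanced parameters, we prove that $F$ is monotone for any number of goods and contests, and that equilibrium utilities are unique (Theorem 1). An $\varepsilon$-equilibrium of a market with $K$ goods can be found with $\mathrm{poly}(K,\log(1/\varepsilon))$ evaluations of $F$. If also $r<1$, the trading-post algorithm of [7] converges under standard step-size conditions.

Our main results show that this range cannot be enlarged. For two buyers and any $r>2\sqrt{B_1B_2}$, two contests can produce three equilibria (Theorem 2), and a unique equilibrium can repel the trading-post algorithm (Theorem 4). For all parameters that are not balanced, every learning rule based on values and gradients needs $2^{\Omega(K)}$ rounds to reach inverse-polynomial accuracy on some market (Theorem 5). For rational parameters, the problem is PPAD-complete already with linear efforts (Theorem 3).

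In particular, a constant-sum duopoly with lottery contests ($r=1$) and linear efforts is solvable in polynomial time when budgets are equal. It is PPAD-complete for every other fixed rational budget ratio.

## 3 Preliminaries

### 3.1 Generalized Fisher Market

There are $N\ge2$ buyers and $K$ goods in unit supply. Buyer $n$ has a budget $B_n>0$, with $\sum_nB_n=1$, and a utility $U_n(x_n,x_{-n})$ that is nondecreasing in her bundle $x_n\in\mathbb R^K_+$. Let $\mathcal C=\{x\ge0:\sum_nx_{nk}\le1\ \forall k\}$.

**Definition 1.** A pair $(p,x)$ with $p\ge0$ and $x\in\mathcal C$ is a *CE* if:

- **C1.** For each $n$, $p\cdot x_n=B_n$, and $U_n(y,x_{-n})\le U_n(x)$ whenever $y\ge0$ and $p\cdot y\le B_n$.
- **C2.** For each $k$, $p_k(\sum_nx_{nk}-1)=0$.

It is an *$\varepsilon$-CE* if every good is fully allocated and both relations in C1 hold up to an additive $\varepsilon$.

The operator of [7] is

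$$F_n(x)=\frac{B_n\nabla_nU_n(x)}{\langle\nabla_nU_n(x),x_n\rangle},\qquad\text{so that}\qquad\langle F_n(x),x_n\rangle=B_n .$$

Following the sign convention of [7], we call $F$ *monotone* if $\langle F(x)-F(x'),x-x'\rangle\le0$ for all strictly positive $x,x'$. It is *strictly monotone* if the inequality is strict for $x\ne x'$.

### 3.2 Contest Markets

**Definition 2.** A *contest market* has an exponent $r\in(0,1]$ and finitely many contests $c$, with prizes $w_c>0$ and $\sum_cw_c\le1$. Every contest has at least two participants, and every buyer takes part in some contest. Each participant $n$ of $c$ has an *effort function* $h_{nc}:\mathbb R^K_+\to\mathbb R_+$, which is CCH, not identically zero, and $C^1$ on the positive orthant. Shares and utilities are

$$s_{nc}=\frac{h_{nc}(x_n)^r}{\sum_m h_{mc}(x_m)^r},\qquad U_n=\sum_c w_cs_{nc}.$$

The first sum runs over the participants of $c$, and the second over the contests of $n$. If all efforts in a contest vanish, its prize is split evenly.

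Efforts are superadditive. Hence they are nondecreasing, and positive on positive bundles. Each $U_n$ is concave in $x_n$. The example of [7] with a common exponent is the case of one contest and $h_n=(\sum_ka_{nk}x_{nk}^r)^{1/r}$.

We regard $N,B,r$ as fixed. Implicit constants and polynomials may depend on them.

### 3.3 Results Used

For a map $\Phi:[0,1]^d\to\mathbb R^d$, put $\mathrm{gap}_\Phi(z)=\max_{y\in[0,1]^d}\langle\Phi(z),y-z\rangle$.

**Fact A** ([19, Theorem 4.1]; see also [15]). Let $Z=[\tau,1-\tau]^K$ with rational $0<\tau\le1/4$. Let $G:Z\to\mathbb R^K$ be any map, given by an oracle, with $\|G\|\le R$. In time polynomial in $K$, $\log(R/\eta)$ and the length of $\tau$, one can find points $z^i\in Z$ and convex weights $\lambda_i$ such that $\sum_i\lambda_i\langle G(z^i),y-z^i\rangle\le\eta$ for all $y\in Z$.

**Fact B** ([5]). Given rational $M\in[-2,2]^{d\times d}$ and $q\in[-d,d]^d$, it is PPAD-hard to find $z\in[0,1]^d$ such that $(Mz+q)_i>1/d$ implies $z_i=1$ and $(Mz+q)_i<-1/d$ implies $z_i=0$. This is the two-strategy polymatrix problem of [5], written in terms of payoff differences.

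**Fact C** ([1], building on [13]). There are constants $\lambda,\varepsilon_0>0$ with the following property. Suppose a randomized algorithm finds, with probability at least $2/3$, a point with $\|f(z)-z\|_\infty\le\varepsilon_0$ for every $f:[0,1]^d\to[0,1]^d$ that is $\lambda$-Lipschitz in the maximum norm. Then it needs $2^{\Omega(d)}$ evaluations of $f$.

## 4 Competitive Equilibrium Problem

For two buyers, it is convenient to work with the effort profile $h=(h_{nc})$. Write $u_n(h)=\sum_cw_cs_{nc}$. If $r<1$, let $\mathcal H$ be the set of positive profiles. If $r=1$, let $\mathcal H$ consist of the nonnegative profiles in which every contest has a positive effort and some contest has two. The set $\mathcal H$ is convex, and on it we define

$$D(h)=r\sum_cw_cs_{1c}s_{2c},\qquad \Psi_{nc}(h)=\frac{B_n}{D}\frac{\partial u_n}{\partial h_{nc}}=\frac{B_n}{D}\cdot\frac{w_c\,r\,h_{nc}^{r-1}h_{-n,c}^{r}}{(h_{1c}^r+h_{2c}^r)^2}.$$

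The map $\Psi$ is continuous and nonnegative, and $\sum_c\Psi_{nc}h_{nc}=B_n$. By Euler's identity, both buyers have the same denominator $D$ in $F$, and $F_n(x)=\sum_c\Psi_{nc}(h(x))\nabla h_{nc}(x_n)$. Concavity of the efforts then gives

$$\langle F(x),x'-x\rangle\ \ge\ \langle\Psi(h(x)),h(x')-h(x)\rangle.\tag{1}$$

**Proposition 1.** *Every two-buyer contest market has a CE. A pair $(p,x)$ with $x\in\mathcal C$ is a CE if and only if $h(x)\in\mathcal H$, $\sum_kp_k=1$, and*

$$\ell_n(y):=\sum_c\Psi_{nc}(h(x))\,h_{nc}(y)\le p\cdot y\qquad\text{for all }y\ge0,\ n=1,2.\tag{2}$$

*Proof.* Appendix A.1.

Summing (2) over the buyers shows that every equilibrium effort profile $h^*$ satisfies

$$\langle\Psi(h^*),h(x)-h^*\rangle\le0\qquad\text{for all }x\in\mathcal C.\tag{3}$$

## 5 Monotonicity and Uniqueness

### 5.1 Balanced Parameters

**Theorem 1.** *In a contest market with balanced parameters, $F$ is monotone, and all equilibria give the same shares and utilities. If each buyer has an effort that is strictly quasi-concave on the positive orthant, then $F$ is strictly monotone.*

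*Proof.* Appendix A.2.

### 5.2 Beyond the Threshold

We now show that contests can imitate an arbitrary affine operator as soon as the threshold is crossed. Fix weights $\beta_1,\beta_2>0$ with $\beta_1+\beta_2=1$. Take $d$ *common* goods and one *private* good for each of buyers 1 and 2. Write $a_n$ for buyer $n$'s amount of her private good, and $z_n$ for her bundle of common goods. Anyone may buy a private good, but it enters only its owner's efforts.

**Definition 3.** A *gadget* is a finite set of contests between buyers 1 and 2 over these goods, with arbitrary positive prizes. Let $V(a_1,a_2,z_1,z_2)$ denote buyer 1's winnings. The *field* of the gadget is

$$\Phi(z)=\big(\beta_1\nabla_{z_1}V+\beta_2\nabla_{z_2}V\big)(1,1,z,\mathbf 1-z),\qquad z\in[0,1]^d.$$

For $L\ge1$, the gadget is *$L$-regular* if its prizes sum to at most $L$ and, on $[\frac12,2]^2\times[0,1]^{2d}$,

$$\|\nabla V\|_1\le L,\qquad\|\nabla V(u)-\nabla V(u')\|_1\le L\|u-u'\|_\infty,\qquad \partial V/\partial z_{1k}\ge1/L\ \ \forall k.$$

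The field is the difference of the two buyers' weighted marginal winnings. The weights play the role of Rosen's normalization [16].

**Lemma 1.** *Suppose $r>2\sqrt{\beta_1\beta_2}$. Let $M\in\mathbb R^{d\times d}$, $q\in\mathbb R^d$ and $g\in C^2(\mathbb R^d)$. Let the integer $P\ge d$ bound the entries of $M$ and $q$, and also $g$ and its first and second partial derivatives on $[0,2]^d$. Then there is a $\mathrm{poly}(P)$-regular gadget with $O(d^2)$ contests such that*

$$\|\Phi(z)-Mz-q-\nabla g(z)\|_1\le1/P\qquad\text{on }[0,1]^d.$$

*Only one effort depends on $g$. Its value and gradient at a bundle require one evaluation of $g$ and $\nabla g$.*

*If the term $g$ is omitted, all efforts can be taken linear, with the Jacobian $\Phi'$ within $1/P$ of $M$ entrywise. For rational data, this gadget is computable in polynomial time.*

*Proof.* Appendix A.3.

**Theorem 2.** *Let $N=2$ and $2\sqrt{B_1B_2}<r\le1$. There is a contest market with linear efforts, three goods and two contests that has exactly three equilibria, with different utilities. Its operator $F$ is not monotone.*

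*Proof.* Appendix A.4.

## 6 Computation of Competitive Equilibrium

With two buyers, the weights $\beta$ are the budgets. A third buyer can absorb the spending of the first two at different rates, and this makes any weights available.

**Lemma 2.** *Suppose either that $N=2$ and $\beta=B$, or that $N\ge3$ and $\beta$ is arbitrary but fixed. There is a constant $\gamma_0>0$ such that the following holds for every $L$-regular gadget and every $0<\gamma\le\gamma_0$. Multiply the gadget's prizes by $\gamma/L$. One can add $N-2$ goods and $N-1$ fixed two-participant contests with linear efforts so that every $\gamma^3$-CE of the resulting market satisfies $\mathrm{gap}_\Phi(z_1)=O(L^3\gamma)$.*

*Proof.* Appendix A.5.

The matching algorithm needs no bound on the smoothness of the efforts.

**Lemma 3.** *For balanced parameters, an $\varepsilon$-CE of a contest market can be found in time $\mathrm{poly}(K,\log(1/\varepsilon))$, given an oracle that evaluates $F$ to a requested precision.*

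*Proof.* Appendix A.6.

**Theorem 3.** *Fix $N\ge2$, rational budgets and a rational $r\in(0,1]$. Consider contest markets with rational prizes and rational linear efforts.*

1. *If the parameters are balanced, an $\varepsilon$-CE can be computed in time polynomial in the input length and $\log(1/\varepsilon)$.*
2. *Otherwise, computing an $\varepsilon$-CE is PPAD-complete. Hardness holds for $\varepsilon=K^{-C}$, where $C$ is a constant, with two participants in every contest.*

*Proof.* Appendix A.7.

**Remark 1.** Besides monotonicity of $F$, the work [7] assumes strict monotonicity of the buyers' game at fixed prices. Every market that we construct is a sum of two-player constant-sum concave games, so this game is monotone on positive allocations.

In the two-buyer instances of Theorem 3, it is strictly monotone at positive prices. Indeed, a buyer's efforts there determine $(a_n,z_n)$, and her budget equation determines the remaining coordinate, so her utility is strictly concave on her budget hyperplane. The assumption on the game therefore cannot replace the assumption on $F$.

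## 7 Decentralized Learning of Competitive Equilibrium

### 7.1 Trading Post Mechanism

Algorithm 2 of [7] maintains bids $b_{nk}$, prices $p_k=\sum_nb_{nk}$ and allocations $x_{nk}=b_{nk}/p_k$. It updates

$$b_{nk}(t+1)=b_{nk}(t)\big[1+\alpha_t\big(F_{nk}(x(t))-p_k(t)\big)\big].$$

A buyer *uses* a good if one of her efforts depends on it. We call a start *admissible* if $0<p_k(0)\le1$ for all $k$ and every buyer bids a positive amount on each good she uses.

**Theorem 4.** *Let $N=2$, and let the steps satisfy $0<\alpha_t\le1/2$, $\sum_t\alpha_t=\infty$ and $\sum_t\alpha_t^2<\infty$.*

1. *If $r\le2\sqrt{B_1B_2}$ and $r<1$, then in every contest market $x(t)$ converges to a CE allocation from every admissible start.*
2. *If $2\sqrt{B_1B_2}<r\le1$, there are a four-good market with linear efforts and a unique CE, and a constant $\bar\alpha>0$, with the following property. If all $\alpha_t\le\bar\alpha$, the start is admissible, and buyers bid only on goods they use, then $x(t)$ does not converge to the CE allocation unless it starts there.*

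*Proof.* Appendix A.8.

### 7.2 Arbitrary Learning Rules

In one *round*, a learning rule names an allocation. It observes the values of all efforts there, and their partial derivatives where these exist. This information determines the utilities and $F$. The rule may be centralized and randomized, and may use unlimited computation. The model includes the trading-post algorithm and gradient-based tâtonnement, but not oracles for exact best responses.

**Theorem 5.** *Fix $N\ge2$, $B$ and $r\in(0,1]$. If the parameters are balanced, $\mathrm{poly}(K,\log(1/\varepsilon))$ rounds suffice to find an $\varepsilon$-CE of any contest market. Otherwise there is a constant $C$ such that finding a $K^{-C}$-CE with probability at least $2/3$ requires $2^{\Omega(K)}$ rounds in the worst case, even with $O(K^2)$ contests.*

*Proof.* Appendix A.9.

## 8 Numerical Example

The loss of uniqueness can be checked by hand. Let $r=1$, $B=(9/10,1/10)$, and

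$$U_1=\frac1{23}\cdot\frac{x_{13}}{x_{13}+5x_{22}+5x_{23}}+\frac{22}{23}\cdot\frac{5x_{11}}{5x_{11}+5x_{22}+x_{23}},\qquad U_2=1-U_1.$$

At $x_1=(1,0,z)$ and $x_2=(0,1,1-z)$, the difference $F_{13}-F_{23}$ is a positive multiple of

$$\frac{90-50z}{(10-4z)^2}-\frac{110}{(11-z)^2}.$$

This expression equals $-1/110$ at $z=0$ and $1/90$ at $z=1$. Thus whichever buyer holds all of good 3 is willing to pay more for it than her rival. Proposition 1 gives the two equilibria below, and a third at a zero between them.

| $z$ | Prices | $U_1$ |
|---|---|---|
| $0$ | $(9/10,\ 1/12,\ 1/60)$ | $10/23$ |
| $1$ | $(891/1015,\ 1/10,\ 9/406)$ | $67/138$ |

With the same utilities and equal budgets, equilibrium utilities are unique by Theorem 1.

## 9 Conclusion

In this work, we have shown that the VI operator of [7] is always monotone in two-buyer contest markets with $r\le2\sqrt{B_1B_2}$. For every other choice of parameters, no method based on values and gradients learns equilibria efficiently in all contest markets, even though the game at fixed prices is monotone in our hard instances.

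Two questions remain open. Our lower bounds concern inverse-polynomial accuracy, and we do not settle constant accuracy. Also, for $r<1$ they use efforts outside the narrower family $(\sum_ka_kx_k^r)^{1/r}$. Our positive results cover that family, but we do not determine its exact threshold.

## A Appendix

Throughout, $\mathcal C_\tau=\{x:\ x_{nk}\ge\tau,\ \sum_nx_{nk}=1\ \ \forall n,k\}$. On this set, $F$ is continuous and $0\le F_{nk}\le1/\tau$.

### A.1 Proof of Proposition 1

*Sufficiency.* Condition (2) gives $p\ge0$ and $B_n=\ell_n(x_n)\le p\cdot x_n$. Since $\sum_np\cdot x_n\le\sum_kp_k=1$, all these inequalities are equalities. So budgets are spent and C2 holds. By concavity of $u_n$ in buyer $n$'s efforts, every affordable $y$ satisfies

$$U_n(y,x_{-n})-U_n(x)\le(D/B_n)(\ell_n(y)-B_n)\le0.$$

*Necessity.* C1 and C2 give $\sum_kp_k=1$. Buyer $n$ can therefore afford $(1-\lambda)x_n+\lambda B_n\mathbf 1$. Her efforts at this bundle are at least $(1-\lambda)h_{nc}(x_n)+\lambda B_nh_{nc}(\mathbf 1)$, so none of her shares falls by more than $\lambda$. For small $\lambda$, this deviation is profitable in each of the following cases.

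- Both efforts in some contest vanish. Her share there rises by $1/2$.
- $r<1$ and only her effort vanishes in some contest. Her share there rises by $\Omega(\lambda^r)$.
- Every contest has exactly one positive effort. A buyer with a vanishing effort then gains in that contest and loses nowhere.

Hence $h(x)\in\mathcal H$. For affordable $y$, the bundle $(1-\lambda)x_n+\lambda y$ has efforts at least $(1-\lambda)h_{nc}(x_n)+\lambda h_{nc}(y)$. Differentiating $u_n$ along this segment of efforts at $\lambda=0$ gives $\ell_n(y)\le B_n$. Homogeneity yields (2).

*Existence.* A continuous VI on a compact convex set has a solution [4]. Let $x^\tau$ solve the VI for $F$ on $\mathcal C_\tau$, and set $p_k^\tau=\max_nF_{nk}(x^\tau)$. Then $1\le\sum_kp_k^\tau\le1/(1-\tau)$. Since $h_{nc}(y)\le\langle\nabla h_{nc}(x_n^\tau),y\rangle$, the pair $(p^\tau,x^\tau)$ satisfies (2). Taking $y=\mathbf 1$ shows that $\Psi(h(x^\tau))$ stays bounded as $\tau\to0$.

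If $e\le e'$ are the two efforts in contest $c$, the component of $\Psi$ belonging to $e$ is at least

$$\frac{\min_nB_n\cdot w_c\,r}{4D\,e^{1-r}(e')^{r}}.$$

The quantities $D,e,e'$ are bounded above. So $D$ and $e'$ are bounded away from zero, and so is $e$ when $r<1$. Any limit point of $(p^\tau,x^\tau)$ therefore has its efforts in $\mathcal H$ and satisfies the stated conditions. ∎

### A.2 Proof of Theorem 1

At a positive profile $h$ we have $\Psi_{nc}=B_n\mu_c/h_{nc}$, where $\mu_c=rw_cs_{1c}s_{2c}/D$ is a probability distribution on the contests. Expectations below refer to $\mu$. For a direction $v\ne0$, put

$$\xi_c=\frac{v_{1c}}{h_{1c}},\quad\eta_c=\frac{v_{2c}}{h_{2c}},\quad m_c=B_1\xi_c+B_2\eta_c,\quad\Delta_c=\xi_c-\eta_c,\quad\nu_c=r(s_{2c}-s_{1c}).$$

Direct differentiation gives $\partial_v\log(s_{1c}s_{2c})=\nu_c\Delta_c$, so $\partial_v\log\mu_c=\nu_c\Delta_c-\mathbb E[\nu\Delta]$. Using $B_1\xi^2+B_2\eta^2=m^2+B_1B_2\Delta^2$, we obtain

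$$\langle\partial_v\Psi,v\rangle=\mathrm{Cov}(\nu\Delta,m)-\mathbb E[m^2]-B_1B_2\,\mathbb E[\Delta^2].\tag{4}$$

Let $\bar\nu=\max_c|\nu_c|$, so that $\bar\nu<r\le2\sqrt{B_1B_2}$. By the Cauchy–Schwarz and AM–GM inequalities,

$$\mathrm{Cov}(\nu\Delta,m)\le\bar\nu\sqrt{\mathbb E[\Delta^2]\,\mathbb E[m^2]}\le\frac{\bar\nu}{2\sqrt{B_1B_2}}\Big(\mathbb E[m^2]+B_1B_2\,\mathbb E[\Delta^2]\Big).$$

Thus (4) is negative. Integrating along a segment gives

$$\langle\Psi(h)-\Psi(h'),h-h'\rangle<0\qquad\text{for distinct positive }h,h'.\tag{5}$$

Adding (1) to its counterpart with $x$ and $x'$ exchanged shows that $F$ is monotone. The inequality is strict if $h(x)\ne h(x')$. If $h(x)=h(x')$ but $x_n\ne x_n'$, a strictly quasi-concave effort of buyer $n$ has $\langle\nabla h_{nc}(x_n),x_n'-x_n\rangle>0$, so (1) is strict.

Now let $h,h'$ be two equilibrium profiles. By (3), $\langle\Psi(h)-\Psi(h'),h-h'\rangle\ge0$. If $r<1$, then (5) gives $h=h'$.

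If $r=1$, discard each contest in which one buyer's effort is zero in both profiles. Such a contest has the same shares in both. It contributes nothing to $D$ along the segment, and nothing to the inner product, because the rival's component of $\Psi$ vanishes. The remaining efforts are positive on the open segment. Since (4) is negative there and $\Psi$ is continuous, these efforts agree in $h$ and $h'$. ∎

### A.3 Proof of Lemma 1

Fields add over contests. A single contest with prize $w$ has field

$$w\,r\,s_1s_2\,\big(\beta_1\nabla_{z_1}\log h_1-\beta_2\nabla_{z_2}\log h_2\big).\tag{6}$$

Let $e_i$ denote the unit vectors, and put $E_{ij}=e_ie_j^{\mathsf T}$.

*Coupling contests.* Take common goods $i,j$, possibly equal, and parameters $|\nu|<r$ and $\theta,\omega,\delta>0$. Define

$$h_1=\kappa(a_1+\delta\theta z_{1i}),\qquad h_2=a_2+\delta z_{2j},\qquad\kappa^r=\frac{r-\nu}{r+\nu},\qquad w=\frac{4r\omega}{(r^2-\nu^2)\delta^2}.$$

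Write $\xi=\theta z_i$ and $\eta=1-z_j$. Then $wrs_1s_2=\omega\delta^{-2}\big(1+\delta\nu(\xi-\eta)+O(\delta^2)\big)$, and (6) equals

$$\frac\omega\delta(\beta_1\theta e_i-\beta_2e_j)+\omega\beta_1\theta\big(\nu(\xi-\eta)-\xi\big)e_i-\omega\beta_2\big(\nu(\xi-\eta)-\eta\big)e_j+O(\omega\delta).$$

For fixed $\nu$ and $\theta$, the exact field is $\omega/\delta$ times a fixed smooth function of $(\delta\xi,\delta\eta)$. So the error bound also holds for first derivatives. Up to this error, the field is an explicit constant vector of size $O(\omega/\delta)$ plus $\omega Jz$, where

$$J=-\beta_1(1-\nu)\theta^2E_{ii}-\beta_2(1+\nu)E_{jj}+\nu\theta S_{ij},\qquad S_{ij}=\beta_1E_{ij}-\beta_2E_{ji}.$$

*Nonnegative combinations of these matrices give every matrix.* Since $2\sqrt{\beta_1\beta_2}<r\le1$, we have $\beta_1\ne\beta_2$. Fix $\nu_0$ with the sign of $\beta_1-\beta_2$ and with $2\sqrt{\beta_1\beta_2}<|\nu_0|<r$.

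- The choice $i=j$, $\nu=0$, $\theta=1$ gives $J=-E_{ii}$.
- The choice $i=j$, $\nu=\nu_0$, $\theta=\frac{\nu_0(\beta_1-\beta_2)}{2\beta_1(1-\nu_0)}>0$ gives
$$J=\frac{\nu_0^2-4\beta_1\beta_2}{4\beta_1(1-\nu_0)}\,E_{ii},$$
which is a positive multiple of $E_{ii}$. This is where the threshold is used.
- The choices $i\ne j$, $\nu=\pm\nu_0$, $\theta=1$ give $\pm\nu_0S_{ij}$, once the diagonal is cancelled by the first two choices.

Finally, $\beta_1S_{ij}+\beta_2S_{ji}=(\beta_1-\beta_2)E_{ij}$. So each $\pm E_{ij}$ is a nonnegative combination of $O(1)$ matrices $J$ with constant coefficients. By adding cancelling pairs, we always include a contest with $i=j$ for every $i$.

*Potential contests.* Let $\psi:\mathbb R^d_+\to\mathbb R_+$ be concave and $C^1$. Take

$$h_1=a_1+\delta'a_1\psi(z_1/a_1),\qquad h_2=a_2,\qquad w=\frac4{r\beta_1\delta'}.$$

The effort $h_1$ is concave and homogeneous, being a perspective function. By (6), the field is $(1+O(\delta'\psi(z)))\nabla\psi(z)$.

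For $\psi=\langle v,\cdot\rangle$ with $v\ge0$, the efforts are linear, and the field is $v$ up to a $C^1$ error $O(\delta'\|v\|_1^2)$. Exchanging the buyers gives $-v$. Any constant vector can be written as $v^1-v^2$ with $v^1\ge\mathbf 1$ and $v^2\ge0$, so two such contests supply it.

*The term $g$.* Fix a smooth $\zeta:\mathbb R_+\to[0,1]$ equal to $1$ on $[0,1]$ and to $0$ on $[3/2,\infty)$. Let $\varphi(s)=3s-s^2/2$ for $s\le2$, and $\varphi(s)=s+2$ for $s\ge2$. Put

$$\psi(z)=g(z)\prod_k\zeta(z_k)+R+R\sum_k\varphi(z_k),$$

where $R$ is a large constant times $P^2$.

The first summand and its partial derivatives of order at most two are $O(P)$. So $\psi\ge0$, and $\psi$ is concave on $[0,2)^d$. It is also locally concave wherever some $z_k>3/2$, because the first summand vanishes there. Hence $\psi$ is concave on $\mathbb R^d_+$. As $\psi-R\sum_kz_k$ is bounded, $h_1$ extends continuously to $a_1=0$. On the unit cube, $\nabla\psi=\nabla g+R(3\cdot\mathbf 1-z)$.

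*Assembly.* Use the potential contest of this $\psi$, coupling contests with $\sum\omega J=M+RI$, and two linear potential contests that correct the constant term to $q$. If $g$ is omitted, drop the first contest and put $R=0$.

The weights $\omega$ sum to $\mathrm{poly}(P)$. First choose $\delta=1/\mathrm{poly}(P)$ so that the coupling errors total at most $1/(2P)$. The vectors $v^1,v^2$ then have size $\mathrm{poly}(P)$. Next choose $\delta'=1/\mathrm{poly}(P)$ so that the remaining errors total at most $1/(2P)$ and $\delta'\|v^1\|_1\le1$.

On $[\frac12,2]^2\times[0,1]^{2d}$, all efforts are bounded below by a positive constant. The prizes, the efforts, their gradients and the Lipschitz constants of these gradients are all $\mathrm{poly}(P)$. The contest for $v^1$ gives $\partial V/\partial z_{1k}=\Omega(1)$. This proves regularity.

For rational $r$, the numbers $\kappa$ for which both $\kappa$ and $\kappa^r$ are rational are dense in $(0,\infty)$. We choose $\nu_0$ to correspond to one of them. For rational inputs, all the data of the linear gadget are then rational and computable in polynomial time. ∎

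### A.4 Proof of Theorem 2

Put $\beta=B$. Consider a market that consists only of coupling contests and linear potential contests, in which every common good is used. Scale the prizes to sum to one; this changes neither $F$ nor the equilibria.

**Claim.** *The equilibria correspond one-to-one to the points $z$ with $\mathrm{gap}_\Phi(z)=0$, through $a_1=a_2=1$, $z_1=z$ and $z_2=\mathbf 1-z$.*

With linear efforts, $F$ extends continuously to all $x$ with $h(x)\in\mathcal H$, and (2) reads $p_k\ge F_{nk}(x)$. At a CE we have $p\cdot x_n=B_n=\langle F_n,x_n\rangle$, so $x_{nk}>0$ implies $p_k=F_{nk}$.

A private good enters all the efforts of its owner and none of the rival's. Its price is therefore positive, and the owner gets all of it. All efforts are then positive, so every common good has a positive price and is fully sold. Hence $p_k=\max_nF_{nk}$.

On the common goods, $F_1-F_2$ is a positive multiple of $\Phi(z)$. So the requirement that each good go only to buyers with maximal $F_{nk}$ is exactly $\mathrm{gap}_\Phi(z)=0$. Conversely, if this holds, the prices $p_k=\max_nF_{nk}$ sum to $\langle F(x),x\rangle=1$, and Proposition 1 applies. This proves the claim.

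Now take $d=1$. Use one coupling contest with $\omega J=1$, and one linear potential contest, for the appropriate buyer, that corrects the constant term to $-1/2$. For small $\delta$ and $\delta'$, the field is $C^1$-close to $z-1/2$. Its gap vanishes exactly at $0$, at $1$ and at one interior zero. Buyer 1's utility is strictly increasing in $z$, so the three equilibria give different utilities.

For the two extreme allocations, $\langle F(x)-F(x'),x-x'\rangle>0$. By continuity, this also holds at nearby positive allocations. ∎

### A.5 Proof of Lemma 2

Give every buyer $n$ a private good $o_n$, and write $a_n=x_{no_n}$. For each $n<N$, add an *anchor* contest between $n$ and $N$, with efforts $a_n$ and $a_N$ and prize $W_n>0$, where $\sum_nW_n=1/2$. If $N\ge3$, choose $W_1:W_2=B_1/\beta_1:B_2/\beta_2$.

Let $A_n(a)$ be buyer $n$'s winnings from the anchors. For $N=2$ and for $N\ge3$ alike, there is a constant $\sigma>0$ with

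$$\frac{\partial A_n}{\partial a_n}(\mathbf 1)=\frac{\sigma B_n}{\beta_n}\qquad(n=1,2).\tag{7}$$

The scaled gadget has total prize at most $\gamma$. Let $(p,x)$ be a $\gamma^3$-CE, with $\gamma$ small. Then $\sum_kp_k\le1+N\gamma^3\le2$. Since a buyer can spend everything on her private good,

$$A_n(a',a_{-n})\le A_n(a)+2\gamma\qquad\text{whenever }p_{o_n}a'\le B_n.\tag{8}$$

*Step 1: every $a_n$ is $\Omega(1)$.* The amount $a'=B_n/2$ is affordable. Since all $a_m\le1$, it wins at least a constant share $c_0>0$ in each anchor contest of $n$. By (8), every $n<N$ has share at least $c_0/2$ in her anchor contest, and buyer $N$ has share at least $c_0/2$ against some $m<N$. Applying (8) to this $m$ gives

$$\frac{(B_m/2)^r}{(B_m/2)^r+a_N^r}\le1-\frac{c_0}4 .$$

So $a_N=\Omega(1)$. The lower bounds on the shares then give $a_n=\Omega(1)$ for all $n$.

*Step 2: the private goods.* By Step 1, $A_n(\cdot,a_{-n})$ has derivative $\Omega(1)$ on $[a_n,2]$. By (8), the amount $a_n+C\gamma$ is unaffordable for a large constant $C$. Hence $p_{o_n}\ge B_n/2$ and $p_{o_n}a_n\ge B_n-O(\gamma)$. Each buyer thus spends only $O(\gamma)$ on all other goods. Let $\pi$ be the price vector of the common goods. Since all goods are fully allocated,

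$$a_n=1-O(\gamma),\qquad p_{o_n}=B_n+O(\gamma),\qquad\|\pi\|_1=O(\gamma).\tag{9}$$

*Step 3: first-order conditions.* Put $G_1=\beta_1\nabla_{z_1}V/L$ and $G_2=-\beta_2\nabla_{z_2}V/L$, evaluated at $(a_1,a_2,z_1,z_2)$. Both vectors are nonnegative.

For $n\in\{1,2\}$ and $y\in[0,1]^d$, let buyer $n$ add $\gamma(y-z_n)$ to $z_n$ and subtract $\big(\gamma\,\pi\cdot(y-z_n)+\gamma^3\big)/p_{o_n}$ from $a_n$. The new bundle costs at most $B_n$, and $a_n$ changes by $O(\gamma^2)$.

By (7) and (9), her anchor winnings change by $-(\sigma/\beta_n)\gamma\,\pi\cdot(y-z_n)+O(\gamma^3)$. By regularity, her gadget winnings change by $(\gamma^2/\beta_n)\langle G_n,y-z_n\rangle+O(\gamma^3)$. The total gain is at most $\gamma^3$, so

$$\langle G_n-\sigma\pi/\gamma,\ y-z_n\rangle\le O(\gamma).\tag{10}$$

*Step 4: the other buyers.* Let $e=\mathbf 1-z_1-z_2\ge0$ be the common goods held by buyers $n\ge3$. Such a buyer could move all but $\gamma^3$ of this spending to her private good, where it earns $\Omega(1)$ per unit of money. Hence $\pi\cdot e=O(\gamma^3)$.

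Taking $n=1$ and $y=z_1+e$ in (10) gives $\langle G_1,e\rangle=O(\gamma)$. Every entry of $G_1$ is at least $\beta_1/L^2$, so $\|e\|_1=O(L^2\gamma)$.

*Step 5: conclusion.* Add (10) for buyer 1 at $y$ to (10) for buyer 2 at $\mathbf 1-y$. This gives

$$\langle G_1-G_2,y-z_1\rangle\le O(\gamma)-\langle G_2,e\rangle+\sigma\,\pi\cdot e/\gamma\le O(\gamma).$$

The point $(a_1,a_2,z_1,z_2)$ is within $O(L^2\gamma)$ of $(1,1,z_1,\mathbf 1-z_1)$. By regularity, $\|G_1-G_2-\Phi(z_1)/L\|_1=O(L^2\gamma)$. Therefore $\mathrm{gap}_\Phi(z_1)=O(L^3\gamma)$. ∎

### A.6 Proof of Lemma 3

Let $\tau\le1/4$. Identify $\mathcal C_\tau$ with $[\tau,1-\tau]^K$, and apply Fact A to sufficiently accurate values of $F_1-F_2$. We obtain points $x^i\in\mathcal C_\tau$ and convex weights $\lambda_i$ such that $\bar F=\sum_i\lambda_iF(x^i)$ satisfies $\langle\bar F,y\rangle\le1+\tau^4$ on $\mathcal C_\tau$.

Put $\hat x=\sum_i\lambda_ix^i$ and $\pi_k=\max_n\bar F_{nk}$. Output $\hat x$ together with any rational prices $p_k\in[\pi_k+\tau,\pi_k+2\tau]$.

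Maximizing $\langle\bar F,y\rangle$ over $\mathcal C_\tau$ gives

$$\|\pi\|_1-\tau\sum_{n,k}(\pi_k-\bar F_{nk})\le1+\tau^4,\qquad\text{and hence}\qquad\|\pi\|_1\le1+2\tau.$$

By Theorem 1, every positive $y$, feasible or not, satisfies

$$\langle F(y),y-\hat x\rangle\le\sum_i\lambda_i\langle F(x^i),y-x^i\rangle=\sum_n\pi\cdot y_n-\sum_{n,k}(\pi_k-\bar F_{nk})y_{nk}-1.$$

If $y$ differs from $\hat x$ only in buyer $n$'s bundle, it follows that

$$\langle F_n(y)-\pi,\ y_n-\hat x_n\rangle\le\begin{cases}2\tau&\text{always,}\\ \tau^4&\text{if }y_n\ge\tau\mathbf 1.\end{cases}\tag{11}$$

*Budgets.* Take $y_n=(1\pm\sqrt\tau)\hat x_n$ in (11), and use $\langle F_n(y),y_n\rangle=B_n$. This gives $|\pi\cdot\hat x_n-B_n|\le4\sqrt\tau$. Hence $|p\cdot\hat x_n-B_n|\le4\sqrt\tau+2K\tau$.

*Optimality.* Let $v\ge0$ satisfy $p\cdot v\le B_n$. Then $v\le\mathbf 1/\tau$ and $\pi\cdot v\le B_n$. Put $v'=v+\tau\mathbf 1$ and $y_n=\hat x_n+\tau^3(v'-\hat x_n)$. The second case of (11) gives

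$$\langle F_n(y),v'-\hat x_n\rangle\le\pi\cdot(v'-\hat x_n)+\tau\le O(\sqrt\tau).$$

We have $v'-y_n=(1-\tau^3)(v'-\hat x_n)$ and $\nabla_nU_n=(D/B_n)F_n$ with $D\le1$. Concavity therefore gives

$$U_n(v,\hat x_{-n})\le U_n(v',\hat x_{-n})\le U_n(y)+O(\sqrt\tau).$$

Finally, $y_n\le(1+2\tau)\hat x_n$, so $U_n(y)\le U_n(\hat x)+2\tau$. Taking $\tau$ to be a small constant times $\varepsilon^2/K$ completes the proof. ∎

### A.7 Proof of Theorem 3

With linear efforts and fixed rational $r$, the map $F$ can be evaluated on $\mathcal C_\tau$ to any number of bits in polynomial time. Part 1 thus follows from Lemma 3.

*Membership.* On $\mathcal C_\tau$, the Lipschitz constant of $F$ has polynomial bit length. A sufficiently accurate approximate fixed point of $x\mapsto\Pi_{\mathcal C_\tau}(x+F(x))$ satisfies $\langle F(x),y-x\rangle\le\tau$ for all $y\in\mathcal C_\tau$. Finding such an approximate fixed point is in PPAD [10].

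Put $p_k=\max_nF_{nk}(x)$. Then $(1-N\tau)\sum_kp_k\le1+\tau$ and $p\cdot x_n\ge B_n$ for all $n$, so each budget error is $O(\tau)$. Every affordable $y$ has $\langle F_n(x),y-x_n\rangle\le0$, so by concavity it is no better than $x_n$. Taking $\tau$ to be a small multiple of $\varepsilon$ and rounding prices slightly upward gives an $\varepsilon$-CE.

*Hardness.* If $N=2$, put $\beta=B$. If $N\ge3$, fix a rational $\beta$ with $2\sqrt{\beta_1\beta_2}<r$.

Given $M,q$ as in Fact B, apply Lemma 1 without $g$ and with $P=16d^2$. Then apply Lemma 2 with $\gamma=1/\mathrm{poly}(d)$ small enough that its bound is at most $1/P$. The market has $K=d+N$ goods and is built in polynomial time. Any $\gamma^3$-CE yields a point $z$ whose gap for the field $Mz+q$ is at most $1/(8d^2)$.

Round $z_i$ to $1$ if $(Mz+q)_i>1/(2d)$, and to $0$ if $(Mz+q)_i<-1/(2d)$. By the gap bound, $z$ moves by at most $1/(4d)$ in the $\ell_1$ norm. Each entry of $Mz+q$ therefore changes by at most $1/(2d)$, and the rounded point solves the problem of Fact B. ∎

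### A.8 Proof of Theorem 4

Let $\bar F_k=\sum_nx_{nk}F_{nk}(x)$, so that $\bar F_k\ge0$ and $\sum_k\bar F_k=1$. One step of the algorithm gives

$$p_k^+=p_k\big(1+\alpha(\bar F_k-p_k)\big),\qquad x_{nk}^+=x_{nk}\,\frac{1+\alpha(F_{nk}-p_k)}{1+\alpha(\bar F_k-p_k)}.\tag{12}$$

By induction, prices stay in $(0,1]$ and the set of positive bids does not change.

*Part 1.* We use relative entropy, as in [7,14], with a truncation because $F$ is unbounded.

Let $h^*>0$ be the equilibrium effort profile. Let $X^*$ be the set of allocations that sell every good, are supported on the positive bids, and have efforts $h^*$. By Proposition 1, each of them is a CE allocation.

The set $X^*$ is nonempty. Start from a CE, and give every amount that is unsold, or held by a buyer who does not bid on it, to a buyer who does. No effort falls, and none rises, by (3) and $\Psi(h^*)>0$.

Put $\Gamma(h)=\langle\Psi(h)-\Psi(h^*),h^*-h\rangle$. By (5), this continuous function is positive for $h\ne h^*$ and nondecreasing along rays from $h^*$. For $y\in X^*$, relations (1) and (3) give $\langle F(x),y\rangle-1\ge\Gamma(h(x))$.

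Let $R=2/\min\{y_{nk}:y_{nk}>0\}$ and $\tilde F_{nk}=\min(F_{nk},R)$. If the truncation is active on the support of $y$, then $\langle\tilde F,y\rangle\ge2$. So in all cases $\langle\tilde F,y\rangle-1\ge\min(1,\Gamma)$.

Define $H_y(x)=\sum_{n,k}y_{nk}\log(y_{nk}/x_{nk})\ge0$. Using (12), $F\ge\tilde F$, and $u-u^2\le\log(1+u)\le u$ for $u\ge-1/2$, we get

$$H_y(x(t+1))\le H_y(x(t))-\alpha_t\min\{1,\Gamma(h(x(t)))\}+KR^2\alpha_t^2.$$

Hence $H_y(x(t))$ converges for every $y\in X^*$, and $\Gamma\to0$ along a subsequence. Along it, $h(x(t))\to h^*$, so some limit point $y$ of the iterates lies in $X^*$. For this $y$, the limit of $H_y(x(t))$ is zero, and therefore $x(t)\to y$.

*Part 2.* Apply Lemma 1 without $g$, with $\beta=B$, $d=2$ and a large $P$, to the field

$$M\big(z-\tfrac12\mathbf 1\big),\qquad M=\begin{pmatrix}1&-2\\2&1\end{pmatrix}.$$

Use the gadget alone as the market, as in A.4. In this part, $z_1$ and $z_2$ denote the two coordinates of $z$. At a point of zero gap, the signs of the field force

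$$z_1=1\Rightarrow z_2=1\Rightarrow z_1=0\Rightarrow z_2=0\Rightarrow z_1=1.$$

So no such point lies on the boundary, and each one is a zero of $\Phi$. The symmetric part of $\Phi'$ is positive definite, so $\Phi$ is injective. By Proposition 1 and the claim in A.4, the market has exactly one CE. Its point $z^*$ is within $O(1/P)$ of the center of the square.

Since buyers bid only on goods they use, $a_1=a_2=1$ throughout. With $D$ computed from the unscaled prizes, (12) becomes

$$z_k^+-z_k=\frac{\alpha\,z_k(1-z_k)\,\Phi_k(z)}{D\,\big(1+\alpha(\bar F_k-p_k)\big)}.$$

Hence $\|z^+-z\|_2\le C\alpha\|z-z^*\|_2$ for a constant $C$. If $\bar\alpha<1/C$, an iterate different from $z^*$ never lands on $z^*$.

Suppose that $z(t)\to z^*$. Since $\alpha_t\to0$,

$$z(t+1)-z(t)=\alpha_t(A+o(1))(z(t)-z^*),\qquad A=\frac{\mathrm{diag}\big(z_k^*(1-z_k^*)\big)\,\Phi'(z^*)}{D(z^*)}.$$

For large $P$, the matrix $D(z^*)A$ is close to $M/4$, so $A+A^{\mathsf T}$ is positive definite. Then $\|z(t)-z^*\|_2$ is eventually nondecreasing. This forces $z(t)=z^*$ for large $t$, and hence $z(0)=z^*$. ∎

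### A.9 Proof of Theorem 5

The upper bound is Lemma 3. For the lower bound, choose $\beta$ as in A.7. Let $f$ be as in Fact C, extended to $\mathbb R^d$ by projecting onto the cube.

*Smoothing.* We average over shifted grids, in the manner of the sampling technique of [3]. Put $m=\lceil4(d+\lambda)/\varepsilon_0\rceil$. Let $\chi:\mathbb R\to[0,1]$ be smooth and $1$-periodic, equal to $0$ within $1/(4m)$ of the integers and to $1$ at distance at least $1/(2m)$ from them, with first and second derivatives $O(m^2)$.

Let $\lfloor v\rfloor_j$ be the result of rounding $v$ down to the grid $\{v:\ mv_k-j/m\in\mathbb Z\ \forall k\}$. Define

$$\tilde f(v)=\frac1m\sum_{j=1}^mf(\lfloor v\rfloor_j)\prod_{k=1}^d\chi(mv_k-j/m)\ \in[0,1]^d.$$

Each product vanishes near the jumps of its rounding. So $\tilde f$ is smooth, with first and second partial derivatives bounded by $\mathrm{poly}(d)$. Its value and Jacobian at a point need $m$ evaluations of $f$.

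For each $k$, at most one index $j$ has $\chi(mv_k-j/m)\ne1$. So at least $m-d$ of the products equal $1$, and $\|\tilde f-f\|_\infty\le(d+\lambda)/m\le\varepsilon_0/4$.

*Embedding.* Take $2d$ common goods, write $z=(u,v)$, and let $g(u,v)=\langle u,\tilde f(v)\rangle$, a function of the kind used in the imitation construction of [2]. For $\Lambda=\mathrm{poly}(d)$, consider

$$\Phi^0(u,v)=\Big(\tilde f(v)-u,\ \ \tilde f'(v)^{\mathsf T}u+\Lambda(u-v)\Big).$$

This is a linear field plus $\nabla g$. Lemmas 1 and 2 give a market with $K=2d+N$ goods and $O(K^2)$ contests, and a constant $C$, such that every $K^{-C}$-CE yields a point with $\mathrm{gap}_{\Phi^0}(u,v)\le\varepsilon_0^2/16$.

Testing the gap at $(\tilde f(v),v)$ gives $\|\tilde f(v)-u\|_2\le\varepsilon_0/4$. Testing it at $(u,u)$ gives

$$\Lambda\|u-v\|_2^2\le\varepsilon_0^2/16+\|\tilde f'(v)^{\mathsf T}u\|_1 .$$

The right side is bounded by a polynomial in $d$ that does not depend on $\Lambda$. So a sufficiently large polynomial $\Lambda$ gives $\|u-v\|_2\le\varepsilon_0/4$. Altogether, $\|f(v)-v\|_\infty\le\varepsilon_0$.

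Only one effort of the market depends on $f$, and each round can be simulated with $m=O(d)$ evaluations of $f$. By Fact C, the number of rounds is $2^{\Omega(d)}/m=2^{\Omega(K)}$. ∎
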